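\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbP{\mathbb{P}}
\def\calB{\mathcal{B}}
\def\calF{\mathcal{F}}
\def\calT{\mathcal{T}}
\def\bn{{\bm n}}
\def\bl{{\bm l}}
\def\ba{{\bm a}}
\def\eps{\varepsilon}
\def\Popt{\mathsf{P}_{\rm opt}}
\def\Pcan{\mathsf{P}_{\rm can}}
\def\Pcor{\mathsf{P}_{\rm cor}}

\title[Optimal Rates for the Atomic Cluster Expansion]{Atomic Cluster Expansion: Optimal Rates, Smoothness and the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

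\begin{abstract}
The Atomic Cluster Expansion (ACE) is complete for $C^t$ functions of $N$ particles that are invariant under isometries and permutations (Dusson et al., J.~Comput.\ Phys.~454, 2022). We make this theorem quantitative, uniformly in $N$, and prove lower bounds for all continuous linear or nonlinear schemes. For $t\ge2$ and small $\eps$, an error $\eps$ in $C^s$ requires $\big(\Theta(N^{1/6}\eps^{-1/(t-s)})\big)^{3N-3}$ parameters, and the ACE attains this. At a fixed small uniform error, every scheme needs exponentially many parameters if $t\le3$. If $t\ge4$, then $\exp(N^{3/t+o(1)})$ canonical ACE basis functions suffice, and the exponent $3/t$ is optimal. Thus the ACE overcomes the curse of dimensionality precisely when $t\ge4$.
\end{abstract}

\maketitle

\section{Introduction}
The energy of an atom does not change when its neighbours are rotated, reflected or relabelled. Several successful families of interatomic potentials are linear combinations of polynomials with these symmetries \cite{BB,Shapeev}, among them the Atomic Cluster Expansion (ACE) of Drautz \cite{Drautz}. Dusson et al.\ \cite{ACE} proved that the ACE basis is complete: every invariant $N$-body potential of class $C^t$ is a $C^t$-limit of its linear combinations. Their theorem does not say how many basis functions are needed. Since the potential has $3N$ arguments, the dependence of this number on $N$ is as important as its dependence on the accuracy.

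Without symmetry the outlook is poor. Uniform approximation of functions whose partial derivatives are bounded by one needs exponentially many parameters, even for $t=\infty$ \cite{NW}. For even $t$, Krieg \cite{Krieg} showed that $(\Theta(\sqrt m\,\eps^{-1/t}))^{m}$ function values are required in dimension $m$. For symmetric functions of low regularity, Han et al.\ \cite{Han} and Siegel et al.\ \cite{Siegel} give explicit bounds, which are still at least exponential in the number of particles. Bounds that avoid this growth rely on stronger hypotheses, such as tensor product structure or mixed derivatives \cite{Weimar,Lu}. The work closest to ours is that of Bachmayr, Dusson, Ortner and Thomas \cite{BDOT}. They obtain $N$-independent rates for a permutation-invariant version of the ACE under an analyticity-type assumption, and leave isometries aside. Exact dimensions of the individual blocks of the basis are computed in \cite{BDHZ}.

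In this paper we assume only $C^t$ regularity, as in \cite{ACE}, and use the polynomial radial bases and the degree truncations proposed there. Let $\mathsf P$ be the number of basis functions needed to approximate the unit ball of invariant $C^t$ potentials to within $\eps$. Our main result, Theorem~\ref{th:main}, covers two regimes. At high accuracy, for $t\ge2$ and errors measured in $C^s$,
\[
 \big(cN^{1/6}\eps^{-1/(t-s)}\big)^{3N-3}\le \mathsf P\le \big(CN^{1/6}\eps^{-1/(t-s)}\big)^{3N-3}.
\]
At moderate accuracy $N^{-1/3}\le\eps\le c$, for $t\ge4$, uniform errors and the canonical basis,
\[
 c\,(N/\eps)^{3/t}\le\log \mathsf P\le C\,(N/\eps)^{3/t}\log^{10}N .
\]
The constants do not depend on $N$ or $\eps$. Both lower bounds hold for every scheme whose parameters depend continuously on the potential, and for $t\le3$ every such scheme needs $e^{cN}$ parameters. To our knowledge it was not known that a fixed polynomial basis can overcome the curse of dimensionality with finitely many isotropic derivatives.

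We set up and count the truncated bases in \S~\ref{sec:setting}. In \S~\ref{sec:high} we prove a Jackson estimate for degrees above $\sqrt N$. The central part is \S~\ref{sec:low}, where permutation symmetry is used to lower the required degree to about $N^{1/t}$. Lower bounds and the main theorem follow in \S~\ref{sec:lower}. In \S~\ref{sec:remarks} we treat singular potentials and distance transforms, and show that no function of the density projections of such low degree can achieve the same accuracy.

\subsection{Notation}
\begin{itemize}
\item $x=(x_1,\dots,x_N)$, $x_j\in\R^3$: positions relative to the centre atom. We take $N\ge3$ and write $x_A=(x_j)_{j\in A}$.
\item $\Omega$: the open unit ball of $\R^3$. The cut-off radius is our unit of length.
\item $|f|_k=\max_{|\alpha|=k}\sup|\partial^\alpha f|$ and $\|f\|_k=\max_{i\le k}|f|_i$. The orders $s,t$ are integers.
\item $|\cdot|$, $|\cdot|_{\ell^1}$, $|\cdot|_\infty$: the Euclidean, $\ell^1$ and maximum norms of a vector.
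\item $\delta_z$: a Dirac measure; $\|\nu\|$: the total variation of a measure.
\item $c,C$: positive constants that depend only on $t$ and on the exponent $p$ in Assumption~\ref{as:P}. They never depend on $N$.
\end{itemize}

\section{Potentials and Basis Sets}\label{sec:setting}

\subsection{Potential spaces}
\begin{assumption}\label{as:V}
The potential $V\in C^t(\R^{3N})$, $t\ge1$, is real-valued, vanishes outside $\Omega^N$, and is invariant under ${\rm O}(3)\times S_N$.
\end{assumption}

We denote the space of these potentials, with the norm $\|\cdot\|_t$, by $X_N^t$ and its unit ball by $U_N^t$. Singularities at the centre atom, which are allowed in \cite{ACE}, are treated in \S~\ref{sec:singular}.

A derivative of order at most $t$ involves at most $t$ variables. Consequently the Landau--Kolmogorov inequality
\begin{equation}\label{eq:LK}
 |f|_k\le C|f|_0^{1-k/t}|f|_t^{k/t},\qquad 0\le k\le t,
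\end{equation}
holds on $\R^{3N}$ with a constant independent of $N$. For the same reason, averaging over ${\rm O}(3)\times S_N$, or applying a fixed smooth change of variables to each particle, increases $\|\cdot\|_k$ by at most an $N$-independent factor. With $\varrho(z):=(1-|z|)_+$, Taylor's theorem in the variable $x_j$ gives
\begin{equation}\label{eq:decay}
 |\partial^\alpha V(x)|\le C\varrho(x_j)^{t-|\alpha|}\qquad\text{for } V\in U_N^t,\ |\alpha|\le t,\ 1\le j\le N.
\end{equation}

\subsection{Truncated bases}
A rate of convergence requires more from the radial basis than density. We use the polynomial family of \cite[\S~5]{ACE}, for now without a distance transform.

\begin{assumption}\label{as:P}
The radial basis is $P_n(r)=J_n(r)(1-r)_+^p$, $n\ge0$, where $J_n$ is a polynomial of degree $n$ and $p\ge1$ is an integer.
\end{assumption}

We recall the two bases constructed in \cite[\S\S~3.5, 4.1]{ACE}. Let $\phi_{nlm}(z)=P_n(|z|)Y_l^m(z/|z|)$ and $A_{nlm}=\sum_j\phi_{nlm}(x_j)$. Fix a multiset $(\bn,\bl)$ of $N$ pairs $(n_\alpha,l_\alpha)$. The {\em canonical} basis functions $\calB_{\bn\bl i}$, $1\le i\le n_{\bn\bl}$, form a basis of the space spanned by the ${\rm O}(3)\times S_N$-averages of the products $\prod_\alpha\phi_{n_\alpha l_\alpha m_\alpha}(x_\alpha)$. The {\em symmetry-adapted correlations} $B_{\bn\bl i}$ carry the same indices and span the ${\rm O}(3)$-averages of the products $\prod_\alpha A_{n_\alpha l_\alpha m_\alpha}$.

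By \cite[\S~3.4]{ACE}, $n_{\bn\bl}$ is at most the number of chains $l_1=L_1,L_2,\dots,L_N=0$ with $|L_{\alpha-1}-l_\alpha|\le L_\alpha\le L_{\alpha-1}+l_\alpha$. Since $L_{N-1}=l_N$ is forced,
\begin{equation}\label{eq:mult}
 n_{\bn\bl}\le\prod_{\alpha=2}^{N-2}(2l_\alpha+1).
\end{equation}
This also holds at orders one and two, where the product is empty. We truncate by tensor degree and by total degree, respectively:
\begin{align*}
 {\bm\calB}_N^d&:=\big\{\calB_{\bn\bl i}\text{ of order }N \,\big|\, \max\nolimits_\alpha\max(n_\alpha,l_\alpha)\le d\big\},\\
 {\bm B}_{\le N}^D&:=\big\{B_{\bn\bl i}\text{ of order at most }N \,\big|\, {\textstyle\sum_\alpha}(n_\alpha+l_\alpha)\le D\big\}.
\end{align*}
Our approximations will be built in Cartesian coordinates, in the following spaces.

\begin{definition}
$\bbP_N^d$ is the space of ${\rm O}(3)\times S_N$-averages of functions $g1_{\Omega^N}$, where $g$ is a real polynomial that has degree at most $d$ in each $x_j$ and is divisible by $\prod_j(1-|x_j|^2)^p$.
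\end{definition}

\begin{lemma}\label{lem:embed}
Let $W\in\bbP_N^d$. Then $W\in{\rm span}\,{\bm\calB}_N^d$. Moreover, the site energy $\sum_{j_1<\dots<j_N}W(x_{j_1},\dots,x_{j_N})$, as a function on environments of arbitrary size, belongs to ${\rm span}\,{\bm B}_{\le N}^{2Nd}$.
\end{lemma}
\begin{proof}
A polynomial of degree at most $k$ on $\R^3$ that is divisible by $(1-r^2)^p$ is a combination of the functions $(1-r^2)^pr^{l+2i}Y_l^m$ with $l+2i\le k-2p$. On $\Omega$ it is therefore a combination of the $\phi_{nlm}$ with $n,l\le k$. Now $g$ is a sum of products $\prod_\alpha g_\alpha(x_\alpha)$ of such polynomials with $k=d$, which gives the first claim.

Extend the $g_\alpha$ by zero outside $\Omega$. By inclusion--exclusion, the sum of $\prod_\alpha g_\alpha(x_{j_\alpha})$ over distinct indices is a combination of the products $\prod_{S\in\pi}\sum_j\prod_{\alpha\in S}g_\alpha(x_j)$, where $\pi$ runs through the partitions of $\{1,\dots,N\}$; cf.\ \cite{HGO}. The factor belonging to $S$ is a combination of the $A_{nlm}$ with $n,l\le d\,\#S$. Averaging over ${\rm O}(3)$ gives the second claim.
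\end{proof}

\subsection{Basis size}
Part (ii) of the next lemma is a version of \cite[Thm.~3.8]{BDOT}. Part (iii) combines the savings from permutations and rotations.

\begin{lemma}\label{lem:count}
{\rm (i)} $\log\#{\bm\calB}_N^d\le(d+1)^3\log(N+1)$.

{\rm (ii)} $\log\#{\bm B}_{\le N}^D\le CD^{3/4}+\log(N+1)$ for $D\ge1$.

{\rm (iii)} If $d\ge\sqrt N$, then $\#{\bm\calB}_N^d\le\#{\bm B}_{\le N}^{2Nd}\le(CdN^{-1/3})^{3N-3}$.
\end{lemma}
\begin{proof}
For (i) and (ii) it is enough to count multisets of triples $(n,l,m)$. There are $(d+1)^3$ triples with $n,l\le d$, and each occurs at most $N$ times. This proves (i). There are $(k+1)^2$ triples with $n+l=k$. Hence, for $0<b\le1$,
\[
 \#{\bm B}_{\le N}^D\le(N+1)e^{bD}\prod_{k\ge1}(1-e^{-bk})^{-(k+1)^2}\le(N+1)e^{bD+Cb^{-3}},
\]
and $b=D^{-1/4}$ proves (ii).

The first inequality in (iii) holds for every $d$, because the index sets are nested. Put $z=N/(2d^2)\le\frac12$. The number of multisets $(\bn,\bl)$ of at most $N$ pairs with total degree at most $2Nd$ is bounded by
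\[
 z^{-N}e^{2N}\prod_{k\ge0}(1-ze^{-k/d})^{-(k+1)}\le z^{-N}e^{2N+Czd^2}\le(Cd^2/N)^N.
\]
For each of them, \eqref{eq:mult} and the inequality of arithmetic and geometric means give $n_{\bn\bl}\le(Cd)^{N-3}$. Multiplying the two bounds proves (iii).
\end{proof}

\subsection{A polynomial cut-off}
For $n\ge1$ define a polynomial $\tau_n$ of degree $4tn$, and from it a polynomial on $\R^3$, by
\[
 \tau_n(\sin\theta)=\Big(\frac{\sin((2n+1)\theta)}{(2n+1)\sin\theta}\Big)^{2t},\qquad
 w_n(z)=\Big(1-\tau_n\big(\tfrac12(1-|z|^2)\big)\Big)^{\max(p,t+1)}.
\]
For $|\theta|\le\pi/6$, the $i$-th derivative of the quotient in the first formula is $O(n^i(1+n|\theta|)^{-1})$. On $\Omega$ we therefore have
\begin{equation}\label{eq:w}
 0\le w_n\le1,\qquad |\partial^\alpha(1-w_n)|\le Cn^{|\alpha|}(1+n\varrho)^{-t}\quad\text{for }|\alpha|\le t.
\end{equation}
Let $W_n(x):=1_{\Omega^N}(x)\prod_jw_n(x_j)$. Then $W_n\in C^t(\R^{3N})$, and $0\le1-W_n\le\sum_j(1-w_n(x_j))$ on $\Omega^N$. If a polynomial $g$ has degree at most $Cn$ in each coordinate, then the average of $W_ng$ lies in $\bbP_N^{C'n}$.

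\section{Approximation at High Degree}\label{sec:high}
The tensor product of $3N$ one-dimensional approximation operators will in general have a norm that is exponential in $N$. We therefore start from a positive operator and raise its order afterwards, by Marchaud's doubling argument \cite[Ch.~2]{DL}. The resulting factor $\sqrt N$ is the one found in \cite{Krieg} for recovery from samples when $t$ is even. Here it is obtained for every $t\ge2$.

\begin{theorem}\label{th:high}
Let $t\ge2$ and $d\ge\sqrt N$. There is a linear map $\Pi:X_N^t\to\bbP_N^d$ such that
\[
 \|V-\Pi V\|_s\le C\big(\sqrt N/d\big)^{t-s}\|V\|_t,\qquad 0\le s\le t.
\]
For $t=1$ there is such a map with $\|V-\Pi V\|_0\le C(N/d)\|V\|_1$.
\end{theorem}
\begin{proof}
Let $\|V\|_t\le1$. If $d$ is bounded by a constant we take $\Pi=0$. Otherwise let $n=\lfloor cd\rfloor\ge1$ with $c$ small. The periodic function $f(\theta)=V(2\cos\theta_1,\dots,2\cos\theta_{3N})$ satisfies $\|f\|_t\le C$.

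Let $J$ denote convolution, in each of the $3N$ variables, with the probability density on $[-\pi,\pi]$ proportional to $(\sin(n\theta/2)/\sin(\theta/2))^{2t+2}$. This Jackson kernel is an even trigonometric polynomial of degree at most $(t+1)n$, and its $i$-th absolute moment is at most $Cn^{-i}$ for $i\le2t$ \cite[Ch.~7]{DL}. The operator $J$ is a contraction for each $|\cdot|_i$. Telescoping over the variables and over the powers of $J$ gives
\begin{equation}\label{eq:second}
 |(I-J^k)v|_0\le CkNn^{-2}|v|_2,\qquad k\ge1.
\end{equation}

Let $t\ge2$, and consider the finite quantities $M_i:=\sup_{k\ge1}k^{-t/2}|(I-J^k)^if|_0$. Applying \eqref{eq:second} and \eqref{eq:LK} to $v=(I-J^k)^tf$ yields
\[
 M_{t+1}\le CNn^{-2}M_t^{1-2/t}.
\]
On the other hand, the polynomial $2^t(1-z)^t-(1-z^2)^t$ is divisible by $(1-z)^{t+1}$. Substituting $z=J^k$ gives $2^tM_t\le2^{t/2}M_t+CM_{t+1}$, that is, $M_t\le CM_{t+1}$. Together these show
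\begin{equation}\label{eq:boolean}
 |(I-J)^tf|_0\le M_t\le C(\sqrt N/n)^t.
\end{equation}

The function $f-(I-J)^tf$ is a fixed combination of $Jf,\dots,J^tf$. It is even in each variable, so it equals $g(2\cos\theta_1,\dots,2\cos\theta_{3N})$ for a polynomial $g$ of degree at most $(t+1)n$ in each coordinate. The derivatives of $f$ obey the bound \eqref{eq:decay}, and $\varrho(x_j)$ is a Lipschitz function of three of the angles. Since $\arccos(\cdot/2)$ is smooth on $[-1,1]$, the moment bounds of the kernel imply
\begin{equation}\label{eq:gdecay}
 |\partial^\alpha g(x)|\le C\big(\varrho(x_j)+1/n\big)^{t-|\alpha|}\qquad\text{for }x\in\Omega^N,\ |\alpha|\le t,\ 1\le j\le N.
\end{equation}

By \eqref{eq:w} and \eqref{eq:gdecay}, $|(1-W_n)g|\le CNn^{-t}$ on $\Omega^N$. With \eqref{eq:boolean} this gives $|V-W_ng|_0\le C(\sqrt N/n)^t$. Next expand a derivative of order $t$ of $W_ng$ by Leibniz' rule. A term in which $i\ge1$ derivatives fall on $W_n$, one of them on $w_n(x_j)$, is at most
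\[
 Cn^i(1+n\varrho(x_j))^{-t}(\varrho(x_j)+1/n)^i\le C.
\]
The remaining term is bounded as well, so $|V-W_ng|_t\le C$. We interpolate by \eqref{eq:LK} and let $\Pi V$ be the average of $W_ng$.

For $t=1$ the same argument applies, with $|(I-J)f|_0\le CN/n$ in place of \eqref{eq:boolean}.
\end{proof}

\begin{remark}
Dilation and mollification show that $X_N^{t+1}$ is dense in $X_N^t$. Theorem~\ref{th:high}, with $(t+1,t)$ in place of $(t,s)$, and Lemma~\ref{lem:embed} therefore contain the completeness statements of \cite{ACE} for our radial bases. The case $s=t$ shows in addition that the approximations are bounded in $C^t$ uniformly in $N$ and $d$.
\end{remark}

\section{Approximation at Low Degree}\label{sec:low}
Theorem~\ref{th:high} needs $d\gg\sqrt N$, whereas Lemma~\ref{lem:count} gives a subexponential basis size only for $d\ll N^{1/3}$. So far, however, permutation symmetry has entered only through counting. We now show that it also improves the approximation error. Throughout this section $t\ge4$ and $V\in U_N^t$.

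We first show that many particles in a small cell can be rearranged at little cost if their moments are preserved. We then pass the remaining mismatch of moments up a hierarchy of cells, in a manner reminiscent of the fast multipole method \cite{GR}. This yields local polynomial models of $V$, which are glued together in the last step.

\subsection{Matching moments in one cell}
Let $\Box=[-1,1]^3$ and $\mu(z)=(z^\gamma)_{1\le|\gamma|<t}\in\R^q$ for $z\in\R^3$. For a tuple $z=(z_j)_{j\in I}$ put $\mu(z)=\sum_j\mu(z_j)$. Let $\calF$ be the space of polynomials of degree less than $t$ on $\R^q$. All measures in this subsection have finite support, and they need not be positive.

\begin{definition}
A measure $\nu$ on $\Box^I$ {\em represents} $v\in\R^q$ if $\int F(\mu(z))\,d\nu(z)=F(v)$ for all $F\in\calF$. The {\em cost} of a measure $\nu$ on $\R^{3I}$ is
\[
 [\nu]:=\sup\Big\{\Big|\int u\,d\nu\Big| \ \Big|\ u\in C^t(\R^{3I})\text{ permutation invariant},\ |u|_t\le1\Big\}\in[0,\infty].
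\]
\end{definition}

Clearly $\delta_z$ represents $\mu(z)$. Since $\calF$ is translation invariant, a product of representing measures represents the sum of the vectors. Freezing variables shows that $[\nu\otimes\nu']\le[\nu]\,\|\nu'\|$. We say that $\nu$ and $\nu'$ {\em differ in at most $k$ particles} if $\nu=\sigma\otimes\delta_z$ and $\nu'=\sigma'\otimes\delta_z$, where $\sigma,\sigma'$ are measures on $\Box^A$ and $\#A\le k$.

\begin{lemma}\label{lem:taylor}
If $\nu,\nu'$ represent the same vector and differ in at most $k$ particles, then $[\nu-\nu']\le(3k)^t\|\nu-\nu'\|$.
\end{lemma}
\begin{proof}
The measures $\sigma,\sigma'$ also represent the same vector. Let $u$ be admissible in the definition of the cost. The Taylor polynomial of degree $t-1$ of $u(\cdot,z)$ at the origin is permutation invariant. By the inclusion--exclusion used in Lemma~\ref{lem:embed}, it has the form $F\circ\mu$ with $F\in\calF$, so $\sigma-\sigma'$ annihilates it. The remainder is at most $(3k)^t$ on $\Box^A$.
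\end{proof}

Applied to all particles at once, Lemma~\ref{lem:taylor} gives a cost of order $(\#I)^t$. The next lemma reduces this to $\#I$. We use the Steinitz lemma in the form of \cite{GS}: vectors of norm at most one in a $q$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $q$.

\begin{lemma}\label{lem:cell}
There is $K=K(t)$ with the following property. For each finite set $I$ and each $y\in\Box^I$ there are a set $A\subset I$ with $\#A\le K$ and measures $\nu(x)=\sigma(x)\otimes\delta_{y_{I\setminus A}}$, $x\in\bbC^{3I}$, carried by a fixed finite subset of $\Box^I$ and with weights polynomial in $x$, such that:

{\rm (i)} $\nu(x)$ represents $\mu(x)$ for real $x$;

{\rm (ii)} if $|x-y|_\infty\le\eta\le3$ and $|\mu(x)-\mu(y)|_\infty\le M\eta$ with $M\ge1$, then $\|\nu(x)-\delta_y\|\le C\eta M^t$;

{\rm (iii)} if $x\in\Box^I$ and $|\mu(x)-\mu(y)|_\infty\le2$, then $[\delta_x-\nu(x)]\le C\,\#I$.
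\end{lemma}
\begin{proof}
{\it Step 1: a reservoir.} The first partial derivatives of $\mu$ at interior points of $\Box$ span $\R^q$, because no nontrivial combination of the components of $\mu$ is constant. Hence $\mu:\Box^q\to\R^q$ has a surjective differential at an interior point, and its image contains a cube. Taking sums of copies of this image, we find $K$ and $v_0\in\R^q$ such that for every $|e|_\infty\le8q+5$ there is $z(e)\in\Box^K$ with $\mu(z(e))=v_0+e$. Fix points $e_a$ with $|e_a|_\infty\le1$ such that the nodes $v_0+e_a$ are unisolvent for $\calF$, and let $F_a\in\calF$ be their Lagrange polynomials.

{\it Step 2: few particles.} If $\#I\le K$, let $A=I$. Fix nodes $z_a\in\Box^I$ that are unisolvent for the polynomials of degree at most $t^2$, with Lagrange polynomials $G_a$, and put
\[
 \nu(x)=\delta_y+\sum_a\big(G_a(x)-G_a(y)\big)\delta_{z_a}.
\]
This measure agrees with $\delta_x$ on those polynomials, which gives (i). Property (ii) is clear. Property (iii) follows from Lemma~\ref{lem:taylor}, and is trivial for $I=\emptyset$.

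{\it Step 3: many particles.} If $\#I>K$, choose any $A\subset I$ with $\#A=K$. With $\Delta=\mu(x)-\mu(y)$ put
\[
 \sigma(x)=\delta_{y_A}+\sum_a\big(F_a(\mu(y_A)+\Delta)-F_a(\mu(y_A))\big)\delta_{z(e_a)}.
\]
This represents $\mu(y_A)+\Delta$, and $\|\sigma(x)-\delta_{y_A}\|\le C(|\Delta|_\infty+|\Delta|_\infty^{t-1})$. So (i) and (ii) hold.

For (iii), let $m=\#I$. The vectors $v_j=\mu(x_j)-\mu(y_j)$ have $|v_j|_\infty\le2$ and sum $\Delta$. By the Steinitz lemma, applied to $v_j-\Delta/m$, we can number $I$ so that $s_k=v_1+\dots+v_k$ satisfies $|s_k|_\infty\le4q+2$ for all $k$. The particles $A'=\{1,\dots,K\}$ will absorb these partial sums. For $K\le k\le m$ define, on $\Box^{A'}$ and on $\Box^I$ respectively,
\[
 \sigma_k=\sum_aF_a(\mu(x_{A'}))\,\delta_{z(e_a+s_k-s_K)},\qquad
 \nu_k=\sigma_k\otimes\delta_{(y_{K+1},\dots,y_k,\,x_{k+1},\dots,x_m)}.
\]
We have $\|\nu_k\|\le C$. Lagrange interpolation of $F(\cdot+s_k-s_K)$ shows that $\sigma_k$ represents $\mu(x_{A'})+s_k-s_K$. Hence every $\nu_k$ represents $\mu(x)$. Consecutive members of the sequence $\delta_x,\nu_K,\dots,\nu_m,\nu(x)$ differ in at most $2K$ particles. By Lemma~\ref{lem:taylor} each of the at most $m+1$ steps costs at most $C$.
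\end{proof}

\subsection{A hierarchy of cells}
Fix an integer $L\ge1$ and put
\[
 H=2^{-L},\qquad h=H^4,\qquad \eps_L=Nh^t+Lh^{t/4}.
\]
Let $\calT$ be the set of dyadic cubes $Q\subset[-4,4)^3$ whose side $\lambda_Q$ lies in $[h,H]$. Those of side $h$ are called {\em leaves}. Let $c_Q$ be the centre of $Q$ and $Q^*=c_Q+\lambda_Q\Box$. If $Q'\subset Q$ then $Q'^*\subset Q^*$.

Consider an assignment $\ba=(a_1,\dots,a_N)$ of a leaf to each particle. We define $\Box_\ba=\prod_ja_j^*$, $I_Q=\{j\,|\,a_j\subset Q\}$ and
\[
 \Phi(x)=(\Phi_Q(x))_{Q\in\calT},\qquad
 \Phi_Q(x)=\frac{\lambda_Q}{h}\sum_{j\in I_Q}\mu\Big(\frac{x_j-c_Q}{\lambda_Q}\Big).
\]
The map $\Phi$ depends on $\ba$ and has at most $Ch^{-3}$ scalar components $\Phi_i$.

\begin{proposition}\label{prop:local}
For each $\ba$ and $y\in\Box_\ba$ there is a polynomial $T_y$, depending linearly on $V$, such that:

{\rm (i)} $|V(x)-T_y(x)|\le C\eps_L$ for all $x\in\Box_\ba$ with $|\Phi(x)-\Phi(y)|_\infty\le2$;

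{\rm (ii)} $|T_y(x)|\le C\prod_i\max\{1,\frac12|\Phi_i(x)-\Phi_i(y)|\}^t$ for all $x\in\bbC^{3N}$ within distance $h$ of $\Box_\ba$ in the maximum norm.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:cell} to the particles $I_Q$ in the coordinates $(x_j-c_Q)/\lambda_Q$, and transform back. This gives measures $\nu_Q=\nu_Q(x)$ on $(Q^*)^{I_Q}$. The transformation multiplies costs by $\lambda_Q^t$. It leaves the space $\calF\circ\mu$ unchanged, since it acts on $\mu$ by an invertible affine map. Thus $\nu_Q$ represents the moments of $x_{I_Q}$ also in the coordinates of any larger cube. Define
\[
 T_y(x):=\int V\,d\bigotimes_{\lambda_Q=H}\nu_Q(x).
\]

(ii) For $\lambda_Q=H$, Lemma~\ref{lem:cell}(ii) with $\eta=3h/H=3H^3$ gives
\begin{equation}\label{eq:top}
 \|\nu_Q(x)\|\le(1+CH^3)\max\{1,\tfrac12|\Phi_Q(x)-\Phi_Q(y)|_\infty\}^t.
\end{equation}
There are $8^3H^{-3}$ such cubes, so the product of the factors $1+CH^3$ is bounded.

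(i) Now Lemma~\ref{lem:cell}(ii) applies to every $Q\in\calT$ with $\eta=2h/\lambda_Q$ and $M=1$. Hence
\begin{equation}\label{eq:near}
 \|\nu_Q-\delta_{y_{I_Q}}\|\le Ch/\lambda_Q.
\end{equation}
Let $e_Q=[\delta_{x_{I_Q}}-\nu_Q]$ and $E_\lambda=\sum_{\lambda_Q=\lambda}e_Q$. Lemma~\ref{lem:cell}(iii) gives $E_h\le CNh^t$.

Let $Q$ have side $\lambda>h$, and let $\tilde\nu_Q=\bigotimes_{Q'}\nu_{Q'}$ be the product over its eight children. Replacing one factor at a time and using \eqref{eq:near},
\[
 [\delta_{x_{I_Q}}-\tilde\nu_Q]\le e^{Ch/\lambda}\sum_{Q'}e_{Q'}.
\]
The measures $\tilde\nu_Q$ and $\nu_Q$ live on $(Q^*)^{I_Q}$, represent the same vector and differ in at most $9K$ particles. By \eqref{eq:near}, $\|\tilde\nu_Q-\nu_Q\|\le Ch/\lambda$. Lemma~\ref{lem:taylor} gives $[\tilde\nu_Q-\nu_Q]\le Ch\lambda^{t-1}$. Summing over the cubes of side $\lambda$ we obtain
\[
 E_\lambda\le e^{Ch/\lambda}E_{\lambda/2}+Ch\lambda^{t-4}.
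\]
There are $3L$ such steps, $\sum_\lambda h/\lambda\le1$, and $t\ge4$. Therefore $E_H\le C(Nh^t+LhH^{t-4})=C\eps_L$. Finally we replace the factors of $\delta_x=\bigotimes_{\lambda_Q=H}\delta_{x_{I_Q}}$ one at a time. By \eqref{eq:top} all partial products have bounded total variation, so $|V(x)-T_y(x)|\le CE_H$.
\end{proof}

\subsection{From local to global polynomials}
We need two classical facts. The Plancherel--P\'olya inequality \cite[Thm.~6.7.1]{Boas} states that an entire function $\kappa$ of exponential type $b$ that is integrable on $\R$ satisfies $\int|\kappa(u+{\rm i}v)|\,du\le e^{b|v|}\int|\kappa(u)|\,du$. Jackson's theorem \cite[Ch.~4, \S~6]{Cheney}, with a crude bound on the Lebesgue constant, shows that Chebyshev interpolation $\mathcal I$ of degree $n\ge2k$ on $[-2,2]$ satisfies
\begin{equation}\label{eq:cheb}
 \sup|f-\mathcal If|\le Cn\,(2\pi/n)^k\sup|f^{(k)}|,
\end{equation}
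where the constant is absolute.

\begin{proposition}\label{prop:glue}
There is a constant $C_1$ such that for each $L\ge1$ there is a polynomial $g_L$, depending linearly on $V$ and of degree at most $n_L=\lceil C_1L^2/h\rceil$ in each coordinate, with $|V-g_L|\le C\eps_L$ on $[-2,2]^{3N}$.
\end{proposition}
\begin{proof}
If $Nh^t>1$ we take $g_L=0$. Assume $Nh^t\le1$ and put $k=4tL$, so that $4^{-k}=h^{2t}$.

{\it Step 1: a band-limited kernel.} Let $\kappa(w)=c_k(\sin(8w)/(8w))^{2k}$, normalised to be a probability density on $\R$; then $c_k\le Ck$. Let $\omega(w)=\max(1,|w|)^t$. We have $|\kappa(u+{\rm i}v)|\le c_ke^{16k|v|}(8|u|)^{-2k}$ and $\omega(u+{\rm i}v)\le e^{t|v|}\omega(u)$. It follows that
\begin{equation}\label{eq:kappa}
 \int_{|u|>1/2}\omega\kappa\,du\le Ch^{2t},\qquad
 \int_\R|(\omega\kappa)(u+{\rm i}v)|\,du\le(1+Ch^{2t})e^{Ck|v|},
\end{equation}
where the part $|u|\le1$ of the second integral is estimated by Plancherel--P\'olya.

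{\it Step 2: gluing over the moments.} Fix $\ba$ and a dense sequence in $\Box_\ba$. For a real vector $\zeta=(\zeta_i)$, let $T^\zeta=T_y$, where $y$ is the first member of the sequence with $|\Phi(y)-\zeta|_\infty<1$. If there is none, let $T^\zeta=0$. Define
\[
 G_\ba(x)=\int T^\zeta(x)\prod_i\kappa(\zeta_i-\Phi_i(x))\,d\zeta.
\]
By Proposition~\ref{prop:local}(ii),
\begin{equation}\label{eq:Tgrowth}
 |T^\zeta(x)|\le C\prod_i\omega(\zeta_i-\Phi_i(x))
\end{equation}
in the complex $h$-neighbourhood of $\Box_\ba$. In particular $G_\ba$ is holomorphic there.

For $x\in\Box_\ba$, the value $G_\ba(x)$ is an average of the $T^\zeta(x)$. If $|\zeta-\Phi(x)|_\infty\le\frac12$, then $y$ exists and Proposition~\ref{prop:local}(i) applies. By \eqref{eq:kappa}, \eqref{eq:Tgrowth} and a union bound, the other $\zeta$ contribute at most $Ch^{2t-3}(1+Ch^{2t})^{Ch^{-3}}\le Ch^t$ to the error. Hence
\begin{equation}\label{eq:Ga}
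 |V-G_\ba|\le C\eps_L\qquad\text{on }\Box_\ba.
\end{equation}

Now let $x\in\Box_\ba$ and $z\in\bbC^{3N}$ with $|z|_\infty<h$. Each particle belongs to $3L+1$ of the sets $I_Q$, so $|{\rm Im}\,\Phi(x+z)|_{\ell^1}\le CLh^{-1}|z|_{\ell^1}$. From \eqref{eq:kappa} and \eqref{eq:Tgrowth} we obtain
\[
 |G_\ba(x+z)|\le C\exp\big(CL^2h^{-1}|z|_{\ell^1}\big).
\]
Let $S$ be a set of coordinates, and let $\alpha$ be supported in $S$ with all $\alpha_i\le k$. Cauchy's estimate with radius $h/(2L)$ in the coordinates $S$ gives
\begin{equation}\label{eq:cauchy}
 |\partial^\alpha G_\ba|\le Ce^{CL\#S}(2kL/h)^{|\alpha|}\qquad\text{on }\Box_\ba.
\end{equation}

{\it Step 3: gluing over the assignments.} Following \cite[\S~1.4]{Hormander}, let $\psi$ be the $k$-fold convolution of a fixed smooth probability density, scaled to have support in $[-\frac h{2k},\frac h{2k}]$. Then $\|\psi^{(i)}\|_{L^1}\le(Ck/h)^i$ for $0\le i\le k$. For a leaf $a$ put $\beta_a=1_a*\psi^{\otimes3}$. These functions are nonnegative, are supported in $a^*$ and sum to one on $[-2,2]^3$. They satisfy $\sum_a|\partial^\gamma\beta_a|\le(Ck/h)^{|\gamma|}$ whenever all $\gamma_i\le k$. Set
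\[
 G(x)=\sum_\ba G_\ba(x)\prod_j\beta_{a_j}(x_j).
\]
By \eqref{eq:Ga}, $|V-G|\le C\eps_L$ on $[-2,2]^{3N}$. By \eqref{eq:cauchy} and Leibniz' rule, for every set $S$ of coordinates,
\begin{equation}\label{eq:mixed}
 \Big|\Big(\prod_{i\in S}\partial_i^k\Big)G\Big|\le Ce^{CL\#S}\Big(\frac{2kL+Ck}{h}\Big)^{k\#S}\le C\,(CL^2/h)^{k\#S}.
\end{equation}

{\it Step 4: interpolation.} Let $\mathcal I_i$ be Chebyshev interpolation of degree $n_L$ in the $i$-th coordinate, and $g_L=(\prod_i\mathcal I_i)G$. Then $g_L-G=\sum_{S\ne\emptyset}\prod_{i\in S}(\mathcal I_i-I)G$. Using \eqref{eq:cheb} in each coordinate of $S$, followed by \eqref{eq:mixed}, we find
\[
 |g_L-G|\le C\big((1+\vartheta)^{3N}-1\big),\qquad \vartheta=Cn_L\big(CL^2/(hn_L)\big)^k.
\]
If $C_1$ is large enough, then $\vartheta\le Cn_L16^{-k}\le Ch^{2t}$. Since $Nh^t\le1$, this gives $|g_L-G|\le CNh^{2t}\le C\eps_L$.
\end{proof}

\begin{theorem}\label{th:low}
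Let $t\ge4$, $0\le s<t/4$, $d\ge2$ and $h_d=(\log d)^3/d$. There is a linear map $\Pi:X_N^t\to\bbP_N^d$ such that
\[
 \|V-\Pi V\|_s\le Cd^s\big(Nh_d^t+h_d^{t/4}\big)\|V\|_t.
\]
\end{theorem}
\begin{proof}
Let $i\le s$. Bernstein's interior inequality, applied one variable at a time, bounds the derivatives of order $i$ of $g_{L+1}-g_L$ on $[-1,1]^{3N}$ by $Cn_L^i\eps_L$. As $i<t/4$, we have $\sum_{L'\ge L}n_{L'}^i\eps_{L'}\le Cn_L^i\eps_L$. So the derivatives of order $i$ of $V-g_L$ are at most $Cn_L^i\eps_L$ on $\Omega^N$.

Write $n=n_L$ and $V-W_ng_L=(1-W_n)V+W_n(V-g_L)$. By \eqref{eq:decay}, \eqref{eq:w} and Leibniz' rule, the norms $\|\cdot\|_s$ of the two terms are at most $CNn^{s-t}$ and $Cn^s\eps_L$. Thus $\|V-W_ng_L\|_s\le Cn^s\eps_L$.

The average of $W_ng_L$ lies in $\bbP_N^{C_2n_L}$ for a constant $C_2$. We take it as $\Pi V$, for the largest $L$ with $C_2n_L\le d$. Then $L\le C\log d$ and $h\le CL^2/d$, so that $\eps_L\le C(Nh_d^t+h_d^{t/4})$. If there is no such $L$, then $d\le C$ and we take $\Pi=0$.
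\end{proof}

\section{Lower Bounds and Optimality}\label{sec:lower}
We compare the ACE with all approximation schemes in the sense of DeVore, Howard and Micchelli \cite{DHM}.

\begin{definition}
A {\em scheme with $\mathsf P$ parameters} consists of a continuous map $\mathcal A:U_N^t\to\R^{\mathsf P}$ and an arbitrary map $\mathcal R:\R^{\mathsf P}\to C^s(\Omega^N)$. Its {\em error in $C^s$} is $\sup_{V\in U_N^t}\|V-\mathcal R(\mathcal A(V))\|_s$, with the norm taken over $\Omega^N$.
\end{definition}

We recall the argument of \cite{DHM}. Suppose $u_0,\dots,u_{\mathsf P}\in U_N^t$ have disjoint supports and $|u_i|_s\ge\eta$. The functions $u=\sum_i\xi_iu_i$ with $|\xi|_\infty=1$ lie in $U_N^t$ and satisfy $|u|_s\ge\eta$. By the Borsuk--Ulam theorem, $\mathcal A(u)=\mathcal A(-u)$ for one of them. The error is therefore at least $\eta$. It remains to construct many invariant functions with disjoint supports.

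\subsection{Fixing a frame}
Moving a frame affects all particles at once. To keep derivatives bounded, we use a frame on which each particle has influence $O(1/N)$.

Let $\rho_i=i/5$, $1\le i\le4$, and let ${\bm e}_1,{\bm e}_2,{\bm e}_3$ be the standard basis of $\R^3$. Fix a smooth map ${\bm b}:[0,\infty)\to\R^3$ with compact support in $(0,1)$ that equals ${\bm e}_i$ within distance $\frac1{20}$ of $\rho_i$ for $i\le3$ and vanishes at $\rho_4$. Define the $3\times3$ matrix
\[
 Z(x)=\frac1N\sum_jx_j\,{\bm b}(|x_j|)^T.
\]
We call $x$ {\em aligned} if all $|x_j|$ lie in $[\frac3{20},\frac{17}{20}]$ and $Z(x)$ is upper triangular with diagonal entries at least $\frac1{100}$.

For invertible $Z$, let $O(Z)$ be the orthogonal matrix for which $O(Z)^TZ$ is upper triangular with positive diagonal, and put $z_j(x)=O(Z(x))^Tx_j$. Fix smooth functions $\chi_0,\chi$ with values in $[0,1]$ such that $\chi_0$ vanishes near $0$ and equals one on $[10^{-6},\infty)$, while $\chi$ has support in $(\frac1{10},1)$ and equals one on $[\frac3{20},\frac{17}{20}]$. For $f\in C^t(\R^{3N})$ define
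\[
 f^\sharp(x)=\chi_0(|\det Z(x)|)\,f(z(x))\prod_j\chi(|x_j|),
\]
with the value zero where $Z(x)$ is singular.

\begin{lemma}\label{lem:frame}
If $f$ is permutation invariant, then $f^\sharp\in X_N^t$, $\|f^\sharp\|_t\le C\|f\|_t$, and $f^\sharp=f$ at aligned configurations. If $f_1,f_2$ have disjoint supports, then so do $f_1^\sharp,f_2^\sharp$.
\end{lemma}
\begin{proof}
For $O'\in{\rm O}(3)$ we have $Z(O'x)=O'Z(x)$ and hence $z(O'x)=z(x)$. Permuting the $x_j$ permutes the $z_j$, and $z(x)=x$ for aligned $x$. This gives all claims except the norm bound.

Let $1\le|\alpha|\le t$. Then $|\partial^\alpha Z|\le C/N$, and on the support of the cut-offs $Z$ stays in a fixed compact set of invertible matrices. So $|\partial^\alpha z_j|\le C/N$ unless $x_j$ is one of the at most $t$ differentiated particles, in which case $|\partial^\alpha z_j|\le C$. Hence $|\partial^\alpha z|_{\ell^1}\le C$, and the chain rule gives the bound.
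\end{proof}

\subsection{Packing}
Let $3\le k\le N$ and $\ell=c_1k^{-1/3}$. Split $\{1,\dots,k\}$ into three groups $\Gamma_1,\Gamma_2,\Gamma_3$, each of size at least $\lfloor k/3\rfloor\ge k/5$. If $c_1$ is small, we can choose centres $o_a$ whose mean over $\Gamma_i$ is $\rho_i{\bm e}_i$, such that the cubes $o_a+3\ell\Box$ are disjoint and lie within distance $\frac1{20}$ of $\rho_i{\bm e}_i$ for $a\in\Gamma_i$. Fix a smooth map $\gamma:\R^3\to\R^3$ that is supported in $3\Box$ and is the identity on $2\Box$. Define
\[
 \Psi(x)=\Big(\sum_j\gamma\big((x_j-o_a)/\ell\big)\Big)_{a=1}^k\in\R^{3k}.
\]
Since $|\partial^\alpha\Psi|_{\ell^1}\le C\ell^{-|\alpha|}$ for $1\le|\alpha|\le t$, Lemma~\ref{lem:frame} gives, for $F\in C^t(\R^{3k})$,
\begin{equation}\label{eq:lift}
 \|(F\circ\Psi)^\sharp\|_t\le C\Big(|F|_0+\ell^{-t}\max_{1\le i\le t}|F|_i\Big).
\end{equation}

Let $\Sigma\subset\R^{3k}$ be the subspace on which the three sums $\sum_{a\in\Gamma_1}y_a\cdot{\bm e}_2$, $\sum_{a\in\Gamma_1}y_a\cdot{\bm e}_3$ and $\sum_{a\in\Gamma_2}y_a\cdot{\bm e}_3$ vanish. For $y\in\Sigma\cap[-2,2]^{3k}$, let $x^y$ have $N_k=\lfloor N/k\rfloor$ particles at each point $o_a+\ell y_a$ and the remaining particles at $\rho_4{\bm e}_1$. Each group then holds at least $N/10$ particles. Consequently
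\begin{equation}\label{eq:aligned}
 x^y\text{ is aligned}\qquad\text{and}\qquad\Psi(x^y)=N_k\,y.
\end{equation}

\begin{lemma}\label{lem:pack}
There is an absolute constant $C_0$ such that for each integer $m\ge1$ there is a set $Y\subset\Sigma\cap[-1,1]^{3k}$ with $\#Y\ge(m/C_0)^{3k-3}$ whose points have mutual $\ell^1$-distances greater than $3k/m$.
\end{lemma}
\begin{proof}
On the grid $\{0,\frac1m,\dots,\frac{m-1}m\}^{3k}$, the triple of sums defining $\Sigma$ takes at most $(km)^3$ values. Take a largest level set and subtract one of its points. This gives at least $m^{3k-3}k^{-3}$ points of $\Sigma\cap[-1,1]^{3k}$. At most $2^{3k}\binom{6k}{3k}\le8^{3k}$ points of $\mathbb Z^{3k}$ have $\ell^1$-norm at most $3k$. A greedy choice of separated points therefore retains a fraction at least $8^{-3k}$.
\end{proof}

The radial bumps in part (i) of the following proof are those used in \cite{Krieg}.

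\begin{proposition}\label{prop:lower}
Suppose that a scheme with $\mathsf P$ parameters has error at most $\eps$ in $C^s$, where $0\le s<t$.

{\rm (i)} If $\eps\le cN^{-(t-s)/3}$, then $\mathsf P\ge(cN^{1/6}\eps^{-1/(t-s)})^{3N-3}$.

{\rm (ii)} If $\eps\le c$ and $N\ge C$, then $\log\mathsf P\ge c\min\{N,(N/\eps)^{3/t}\}$.
\end{proposition}
\begin{proof}
Fix a smooth $\varphi:\R\to[0,1]$ with $\varphi(0)=1$ and $\varphi=0$ on $[\frac12,\infty)$.

(i) Take $k=N$, an integer $m\ge\sqrt N$, and $r=\sqrt N/(2m)$. The points of $Y$ have Euclidean distances greater than $\sqrt{3N}/m>2r$. The functions
\[
 F_y(v)=(\ell r)^t\varphi\big(|v-y|^2/r^2\big),\qquad y\in Y,
\]
therefore have disjoint supports, and so do the $u_y=(F_y\circ\Psi)^\sharp$. By \eqref{eq:lift}, $\|u_y\|_t\le C$. If one particle of $x^y$ is moved by $\ell r\tau{\bm e}_1$, $|\tau|\le1$, then \eqref{eq:aligned} still applies and $u_y$ takes the value $(\ell r)^t\varphi(\tau^2)$. Hence
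\[
 |u_y|_s\ge c(\ell r)^{t-s}\ge c(N^{1/6}/m)^{t-s}.
\]
Choose $m=\lfloor c_2N^{1/6}\eps^{-1/(t-s)}\rfloor$, with $c_2$ so small that $|u_y|_s>\eps\|u_y\|_t$. The hypothesis on $\eps$ ensures that $m\ge\sqrt N$. The Borsuk--Ulam argument gives $\mathsf P\ge\#Y$.

(ii) It suffices to treat $s=0$. Take $m=\lceil2C_0\rceil$, $r=N/(4m)$ and $3\le k\le r/3$. Then $\#Y\ge2^{3k-3}$, and the points $N_ky$ have $\ell^1$-distances greater than $3N/(2m)=6r$. Define
\[
 F_y(v)=\ell^tr\,\varphi\Big(\frac1r\sum_{i=1}^{3k}\Big(\sqrt{1+(v_i-N_ky_i)^2}-1\Big)\Big).
\]
On its support $|v-N_ky|_{\ell^1}\le r+3k\le2r$, so the supports are disjoint. Since $r\ge1$, we have $|F_y|_i\le C\ell^t$ for $1\le i\le t$. By \eqref{eq:lift} and \eqref{eq:aligned}, the functions $u_y=(F_y\circ\Psi)^\sharp$ satisfy
\[
 \frac{|u_y|_0}{\|u_y\|_t}\ge\frac{c\,\ell^tr}{1+\ell^tr}\ge c\min\{1,Nk^{-t/3}\}.
\]
This exceeds $\eps$ for $k=\lfloor c_3\min\{N,(N/\eps)^{3/t}\}\rfloor$ with $c_3$ small, and this $k$ is admissible when $N\ge C$. Hence $\mathsf P\ge2^{3k-3}$.
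\end{proof}

\subsection{The complexity of the ACE}
Given $0\le s<t$ and $\eps>0$, let $\Popt$ be the least number of parameters of any scheme with error at most $\eps$ in $C^s$. Let $d$ be the least degree for which a linear map $\Pi:X_N^t\to\bbP_N^d$ satisfies $\|V-\Pi V\|_s\le\eps\|V\|_t$, and put
\[
 \Pcan=\#{\bm\calB}_N^d,\qquad\Pcor=\#{\bm B}_{\le N}^{2Nd}.
\]
By Lemma~\ref{lem:embed}, the error $\eps$ is achieved on all of $U_N^t$ with $\Pcan$ canonical basis functions, and also with $\Pcor$ symmetry-adapted correlations. Moreover $\Popt\le\Pcan\le\Pcor$. We can now state the quantitative form of the completeness theorem.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:V} and~\ref{as:P} the following hold, with constants independent of $N$ and $\eps$.

{\rm (i)} If $t\ge2$, $0\le s<t$ and $\eps\le cN^{-(t-s)/3}$, then
\[
 \big(cN^{1/6}\eps^{-1/(t-s)}\big)^{3N-3}\le\Popt\le\Pcan\le\Pcor\le\big(CN^{1/6}\eps^{-1/(t-s)}\big)^{3N-3}.
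\]
The upper bound holds for all $\eps\le1$.

{\rm (ii)} If $t\ge4$, $s=0$ and $N^{-1/3}\le\eps\le c$, then
\[
 c\,(N/\eps)^{3/t}\le\log\Popt\le\log\Pcan\le C\,(N/\eps)^{3/t}\log^{10}N.
\]

{\rm (iii)} Fix $\eps\le c$ and let $N\to\infty$. If $t\le3$, then $\log\Popt\ge cN$. If $t\ge4$ and $0\le s<t/4$, then
\[
 \log\Pcan\le N^{\frac3{t-s}+o(1)},\qquad\log\Pcor\le N^{\frac34\left(1+\frac1{t-s}\right)+o(1)},
\]
and both exponents are less than one. In particular, for uniform approximation each of $\Popt$, $\Pcan$ and $\Pcor$ is subexponential in $N$ if and only if $t\ge4$.
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:lower}. In (ii), the range of $\eps$ forces $N$ to be large and $(N/\eps)^{3/t}\le N$.

For the upper bound in (i), apply Theorem~\ref{th:high} with $d=\lceil C\sqrt N\eps^{-1/(t-s)}\rceil$, and then Lemma~\ref{lem:count}(iii).

For (ii), take $d=\lceil C_3(N/\eps)^{1/t}\log^3N\rceil$. Then $h_d\le\vartheta(\eps/N)^{1/t}$, where $\vartheta\to0$ as $C_3\to\infty$, uniformly in $N$ and $\eps$. Since $(\eps/N)^{1/4}\le\eps$, Theorem~\ref{th:low} gives an error at most $\eps$ once $C_3$ is large. Now apply Lemma~\ref{lem:count}(i).

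For (iii), take $d=\lceil N^{1/(t-s)+\eta}\rceil$ with any $\eta>0$. The error bound of Theorem~\ref{th:low} then tends to zero, and Lemma~\ref{lem:count}(i,\,ii) gives the two estimates. The exponents are less than one because $t-s>3t/4\ge3$.
\end{proof}

\begin{remark}
The case $s=1$ of (iii) shows that forces are also approximated with subexponentially many basis functions when $t\ge5$.

The bounds on $\log\Pcan$ in (ii) and (iii) also bound the logarithm of the evaluation cost per neighbour. Enumerate the one-particle functions with $n,l\le d$ as $\phi_1,\dots,\phi_M$, $M=(d+1)^3$. The site energy of Lemma~\ref{lem:embed} is a linear combination of the coefficients of degree $N$ of the polynomial $\prod_j(1+\sum_k\xi_k\phi_k(x_j))$ in $\xi$. Multiplying out one factor at a time, and discarding degrees above $N$, takes $O(M(N+1)^M)$ operations per neighbour.
\end{remark}

\section{Variations and Remarks}\label{sec:remarks}

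\subsection{Singular potentials and distance transforms}\label{sec:singular}
In \cite{ACE} the potential may be singular at the centre atom, and errors are measured where all $|x_j|>r_0$. To cover this case, multiply $V$ by $\prod_j\chi_1(|x_j|)$, where $\chi_1$ is smooth with values in $[0,1]$, vanishes on $[0,2r_0/3]$ and equals one on $[r_0,\infty)$. The derivatives of this product are bounded independently of $N$. All upper bounds therefore persist, with $\|V\|_t$ taken over $\{\min_j|x_j|>r_0/2\}$ and constants that also depend on $r_0$.

Next suppose that $P_n(r)=J_n(\xi(r))|\xi(1)-\xi(r)|^p$ for $r\le1$, where $\xi$ is a smooth diffeomorphism of $[r_0/2,1]$ onto an interval, as recommended in \cite[\S~5.2]{ACE}. Let $\tilde\xi$ be the affine image of $\xi$ that fixes both endpoints. The substitution $x_j\mapsto\tilde\xi(|x_j|)x_j/|x_j|$ reduces this basis to Assumption~\ref{as:P}. It acts on each particle separately, so the constants remain independent of $N$.

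\subsection{Density projections of low degree do not suffice}
At fixed accuracy, Theorem~\ref{th:low} uses one-particle functions of degree only $N^{1/t+o(1)}$. One might expect the projections $A_{nlm}$ of the same degree to carry the same information. This fails, however smooth the potential is. Degenerate configurations are a familiar feature of atomic descriptors (see, e.g., \cite{DC}); the point here is that they can be separated by a potential with $N$-independent derivative bounds.

\begin{proposition}\label{prop:ring}
For all $t\ge1$ and $N\ge4$ there are $V\in U_N^t$ and $x,x'\in\Omega^N$ such that $|V(x)-V(x')|\ge c$, although $A_{nlm}(x)=A_{nlm}(x')$ whenever $l<N/4$.
\end{proposition}
\begin{proof}
Place $\lfloor N/4\rfloor$ particles at each point $\rho_i{\bm e}_i$, $i\le3$. Place the remaining $k\ge N/4$ particles on the equatorial circle of radius $\rho_4$, at the azimuths $2\pi j/k$. This defines $x$, and $x'$ is obtained by increasing these azimuths by $\pi/k$. Both configurations are aligned. The ring contributes nothing to $A_{nlm}$ for $0<|m|<k$, and its contribution for $m=0$ is the same in both.

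Choose a smooth, compactly supported $g:\R^3\to\bbC$ with $|g|\le1$ that equals one at the three points $\rho_i{\bm e}_i$ and $e^{{\rm i}\theta}$ at azimuth $\theta$ on the circle. Then $f={\rm Re}\prod_jg(x_j)$ satisfies $\|f\|_t\le C$ and $f(x)=-f(x')=\pm1$. Take $V=cf^\sharp$ and apply Lemma~\ref{lem:frame}.
\end{proof}

Hence no function of the $A_{nlm}$ with $l<N/4$, linear or not, approximates $U_N^t$ to small accuracy. Under tensor degree truncation, the correlations need degree at least $N/4$ where the canonical basis needs at most $N^{1/t+o(1)}$. This gives an approximation-theoretic reason for removing self-interactions, in addition to the numerical reasons reported in \cite{HGO}.

\section{Conclusions and Outlook}
We have replaced the density statement of \cite{ACE} by error estimates that are explicit in the degree and the interaction order. At high accuracy the ACE is optimal among all continuous schemes, up to a constant factor per degree of freedom. At fixed accuracy it overcomes the curse of dimensionality in the uniform norm whenever any such scheme does, and the canonical basis attains the optimal exponent.

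Some gaps remain. We do not know the correct power of the logarithm in Theorem~\ref{th:main}(ii). For $t\ge5$ and $N^{1-t/3}\ll\eps\ll N^{-1/3}$, our bounds on $\log\Pcan$ may differ by a power of $N$. The exponents in Theorem~\ref{th:main}(iii) for $s\ge1$, and those for $\Pcor$, are upper bounds only. Finally, the limit $N\to\infty$ is taken at a fixed cut-off radius, so that neighbours may approach one another, as they may in Assumption~\ref{as:V}. Letting the cut-off grow at fixed density, with interactions that decay, would call for weighted versions of our estimates.

\end{document}
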